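# Agnostic Policy Learning with Hybrid Resets in Every Coverable MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic policy learning, a learner must compete with the best member of a policy class $\Pi$, and nothing is assumed about how well $\Pi$ represents the task. Neither an exploratory reset distribution nor a local simulator makes this tractable alone. Their combination, *hybrid resets*, is known to suffice in Block MDPs, and Li's thesis (2025) asks whether it suffices in general MDPs under concentrability.

We show that it does under all-policy concentrability, at quasi-polynomial cost. Consider any MDP with horizon $H$, $A$ actions, state space $\mathcal X$ and all-policy concentrability $C$. Our algorithm finds an $\varepsilon$-optimal policy in any class $\Pi$ using $(CAH/\varepsilon)^{O(\log H)}\cdot\mathrm{polylog}(|\Pi|,|\mathcal X|)$ samples. The proof needs only a weaker condition, which we call *conditional coverability*. Under that condition we prove a matching lower bound of $(CH/\varepsilon)^{\Omega(\log H)}$, so for constant coverage and accuracy the optimal dependence on the horizon is $\exp(\Theta(\log^2H))$.

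## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation. Its least demanding form supplies only a class of policies and asks for a policy nearly as good as the best one in the class. The classical methods for this task, PSDP [BKNS03] and CPI [KL02], use an exploratory reset distribution $\mu$. Their polynomial guarantees require that $\mu$ has bounded concentrability and that $\Pi$ is closed under greedy improvement, a property called policy completeness.

Li's thesis [Li25], building on [JLRSS23, KLS25], studies what happens without completeness. It gives exponential lower bounds for $\mu$-resets and for simulators, both in Block MDPs with at most three latent states per layer. It then shows that the two forms of access together permit polynomial learning in Block MDPs, provided $\mu$ has bounded pushforward concentrability. Its Section 8.4 sets out the remaining goal.

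> *Do hybrid resets permit agnostic policy learning in an arbitrary MDP, given only concentrability?*

We answer this question up to a quasi-polynomial factor.

1. **An algorithm for general MDPs** (Theorem 3.1 and Corollary 3.2). All-policy concentrability suffices for learning with quasi-polynomially many samples. We assume no latent structure, rank bound, realizability or completeness. In fact, $\mu$ need only cover the comparator, as long as the MDP has bounded conditional coverability.
2. **A matching lower bound** (Theorem 4.1). Under conditional coverability, the exponent must grow like $\log H$. This holds even for randomized, improper learners with a generative model.

| Access | Assumptions | Sample complexity | Source |
|---|---|---|---|
| $\mu$-resets | concentrability, completeness | polynomial | [BKNS03] |
| $\mu$-resets | Block MDP, constant concentrability | $2^{\Omega(H)}$ | [Li25, §7.2] |
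| Simulator | Block MDP | $2^{\Omega(H)}$ | [Li25, §4.3] |
| Hybrid | Block MDP, pushforward concentrability | polynomial | [Li25, §8.3] |
| Hybrid | any MDP, all-policy concentrability | $(CH/\varepsilon)^{O(\log H)}$ | Corollary 3.2 |
| Hybrid | any MDP, $\mu$ covers $\Pi$, conditional coverability | $(CH/\varepsilon)^{\Theta(\log H)}$ | Theorems 3.1, 4.1 |
| Hybrid | any MDP, $\mu$ covers $\Pi$ | $2^{\Omega(H)}$ | Proposition 4.2 |

*Table 1. Results for two actions, omitting factors polynomial in $\log|\Pi|$ and $\log|\mathcal X|$. The lower bounds from [Li25] concern proper deterministic learners.*

The thesis defines concentrability relative to the class $\Pi$. The last row of the table shows that this version is too weak, so some strengthening is unavoidable. We do not determine whether all-policy concentrability allows a polynomial bound (Section 5). All of our guarantees are statistical, and the algorithm is not computationally efficient.

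## 2 Background and Problem Setup

### 2.1 Markov Decision Process

An MDP $M$ has a countable layered state space $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$ with $H\ge2$, an action set $\mathcal A$ of size $A$, transitions $P$ and initial distribution $d_1$. Rewards are nonnegative, and their sum along any trajectory, wherever it starts, is at most 1. We write $r(x,a)$ for the mean reward. The symbols $V^\pi$, $Q^\pi$ and $d_h^\pi$ denote values and occupancy measures.

The class $\Pi$ is a finite set of at least two deterministic Markov policies. We also use three other classes:

- $\Pi_{\mathsf{all}}$ contains all deterministic Markov policies.
- $\Pi_{\mathsf{open}}$ contains the policies that play one fixed action in each layer.
- $\Pi^\times$ contains the policies that agree, on each layer, with some member of $\Pi$.

A *pair* at layer $h$ is an element of $\mathcal U_h=\mathcal X_h\times\mathcal A$. Layer 0 has one dummy pair $u_0$, whose transition is $d_1$. For $u\in\mathcal U_h$ and $z\in\mathcal U_{h'}$ with $h<h'$, let $P^\pi(u,z)$ be the probability of visiting $z$ after starting at $u$ and then following $\pi$.

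### 2.2 Interaction Protocols

With *$\mu$-resets*, the learner can start an episode from $d_1$ or from any of the distributions $\mu_h\in\Delta(\mathcal X_h)$. With a *local simulator*, it can restart from any state it has already seen. *Hybrid resets* provide both. One sample is one full or partial trajectory. A *generative model* returns a reward and a next state for any requested pair.

### 2.3 Coverage Conditions

The usual concentrability and coverability coefficients are
$$
C_{\mathsf{conc}}(\mu;\Pi)=\sup_{\pi\in\Pi,\,h,\,x}\frac{d_h^\pi(x)}{\mu_h(x)},
\qquad
C_{\mathsf{cov}}(\Pi)=\max_h\sum_{z\in\mathcal U_h}\sup_{\pi\in\Pi}d_h^\pi(z).
$$
*All-policy concentrability* is $C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{all}})$. The next coefficient measures coverability from a typical intermediate pair as well as from the start.

**Definition 2.1 (Conditional Coverability).** Let $\bar P(u,z)=\max_{\pi\in\Pi}P^\pi(u,z)$ and $\Gamma_{h'}(u)=\sum_{z\in\mathcal U_{h'}}\bar P(u,z)$. Define
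$$
C_{\mathsf{cond}}(\Pi)=\max_{0\le h<h'\le H}\ \max_{\sigma\in\Pi^\times}\ \mathbb E^\sigma\big[\Gamma_{h'}(u_h)\big].
$$

**Lemma 2.2.** For every $M$, $\Pi$ and $\mu$,
$$
C_{\mathsf{cov}}(\Pi)\le C_{\mathsf{cond}}(\Pi)\le C_{\mathsf{cov}}(\Pi_{\mathsf{all}})\le A\cdot C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{all}}).
$$

*Proof.* The first inequality is the case $h=0$.

For the second, fix $h<h'$, $\sigma$ and $z\in\mathcal U_{h'}$. Follow $\sigma$ through layer $h$, and then follow a policy attaining $\bar P(u_h,z)$. This history-dependent policy visits $z$ with probability $\mathbb E^\sigma[\bar P(u_h,z)]$. By dynamic programming, some deterministic Markov policy does at least as well. Now sum over $z$.

For the third, sum the bound $d_h^\pi(x,a)\le C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{all}})\,\mu_h(x)$ over all pairs. ∎

### 2.4 Dual Dimension

A *test* is a function on $\Pi$ of the form $\pi\mapsto\mathbf 1\{\pi(x)=a\}$. The *dual dimension* $d^*(\Pi)$ is the VC dimension of the set of tests.

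We always have $d^*(\Pi)\le\log_2(|\mathcal X|A)$. More generally, if the policies see the state only through a $b$-bit observation, then $d^*(\Pi)\le b+\log_2(HA)$, however large the underlying state is. In particular, $d^*(\Pi_{\mathsf{open}})\le\log_2(HA)$.

## 3 Hybrid Resets Suffice in Coverable MDPs

### 3.1 Main Result

Given $C$, call a policy $\pi$ *covered* if $d_h^\pi(x)\le C\mu_h(x)$ for all $h$ and $x$.

**Theorem 3.1.** Let $M$ be any MDP and $\Pi$ any policy class. Suppose the learner is given $C\ge C_{\mathsf{cond}}(\Pi)$, $d\ge\max\{2,d^*(\Pi)\}$ and $\varepsilon,\delta\in(0,1)$. Each of the following can be done using
$$
\Big(\frac{CAH}{\varepsilon}\Big)^{O(\log H)}\cdot d\log d\cdot\log^3\frac{|\Pi|}{\delta}
$$
samples from hybrid resets.

- **(a) Learning.** Return $\hat\pi\in\Pi$ such that, for any covered $\pi^\circ\in\Pi$, we have $V^{\hat\pi}\ge V^{\pi^\circ}-\varepsilon$ with probability at least $1-\delta$.
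- **(b) Evaluation.** If every $\pi\in\Pi$ is covered, estimate all the values $V^\pi$ to within $\varepsilon$ with probability at least $1-\delta$.

Lemma 2.2 gives the following consequence.

**Corollary 3.2.** If $C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{all}})\le C$, then the same sample bound suffices to find an $\varepsilon$-optimal policy in $\Pi$ and to evaluate every policy in $\Pi$.

We make three remarks.

- Both kinds of reset are needed. The exponential lower bounds in [Li25, §4.3 and §7.2] use $\Pi_{\mathsf{open}}$ and MDPs of constant all-policy coverability.
- Part (a) asks of $\mu$ only what the classical analysis of PSDP asks. Completeness is replaced by a coverage property that does not involve the rewards.
- Unlike the Block MDP guarantee in [Li25], our bound has a factor $d$. It is at most $\log_2(|\mathcal X|A)$.

**Key Technical Insights.** Value-based methods fix a policy and approximate $Q^\pi(u)$ as a function of the pair $u$. That function can be arbitrary here. We instead fix $u$ and approximate $Q^\pi(u)$ as a function of the policy $\pi$. Coverability forces this function to lie near a known class of small Rademacher complexity. Rollouts of relatively few policies from $u$ therefore predict the values of *most* policies at $u$.

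The comparator may be one of the exceptions. To protect it, we compare the regression at a reset state with the regressions at its successors. If a covered policy is undervalued, these regressions must disagree about it at some layer. Adding the disagreement to its predicted value gives a score that is optimistic for every covered policy and accurate for most policies. We can then discard half of the class.

Every regression is fitted to Monte Carlo returns and never to the output of another regression. This is why errors do not multiply across layers.

### 3.2 Algorithm

Set
$$
\tau=\frac{\varepsilon}{144\,CHA^2},\qquad
\eta=\frac{\varepsilon\tau}{12H},\qquad
B=\frac{H^2C}{\eta},\qquad
g=\frac{H^2B^2}{\eta},\qquad
\xi=\frac{\varepsilon}{24\,CH}.
$$
Let $J=\lceil\log_2H\rceil+1$ and
$$
\phi(n)=(3g)^J\sqrt{2(d+1)\ln(n+2)/n}.
$$
Let $n_{\mathsf{fit}}$ be the least $n$ with $2\phi(n)+n^{-1/2}\le\tau$. Let $n_{\mathsf{mc}}=\lceil\eta^{-2}\rceil$ and $n_{\mathsf{est}}=\lceil c\,\xi^{-2}\ln(|\Pi|/(\xi\delta))\rceil$, where $c$ is a large absolute constant.

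**The Regression Class.** Let $\mathcal F_0$ consist of the tests and the constants 0 and 1. Define
$$
\mathcal F_{j+1}=\Big\{f:\Pi\to[0,1]\ \Big|\ f=\sum_i\alpha_if_if_i',\ \ f_i,f_i'\in\mathcal F_j,\ \ \alpha_i\ge0,\ \ \sum_i\alpha_i\le g\Big\},
$$
where countable sums are allowed. These classes are nested. We use $\mathcal F=\mathcal F_J$, which does not depend on the unknown dynamics or rewards.

> **Subroutine $\mathsf{Fit}(u,\rho)$**, for a pair $u$ and a distribution $\rho$ on $\Pi$.
>
> 1. Draw $\pi_1,\dots,\pi_{n_{\mathsf{fit}}}$ independently from $\rho$.
> 2. Let $Y_i$ be the mean return of $n_{\mathsf{mc}}$ rollouts that start at $u$ and then follow $\pi_i$.
> 3. If some $f\in\mathcal F$ has $\frac1{n_{\mathsf{fit}}}\sum_i|f(\pi_i)-Y_i|\le\tau$, choose one by a fixed rule and return $(\underline f,\overline f)=(f,f)$.
> 4. Otherwise *abstain*, returning the constant functions $(\underline f,\overline f)=(0,1)$.

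**Scores.** Fix $\rho$. For the output of $\mathsf{Fit}((x,\pi(x)),\rho)$, define
$$
\underline V^\pi(x)=\mathbb E[\underline f(\pi)],\qquad \overline V^\pi(x)=\mathbb E[\overline f(\pi)].
$$
Both are zero after layer $H$. Write $(\mathcal T^\pi W)(x)=r(x,\pi(x))+\mathbb E_{x'\sim P(\cdot\mid x,\pi(x))}W(x')$. The upper and lower scores are
$$
\begin{aligned}
S^+(\pi)&=\mathbb E_{d_1}\underline V^\pi+C\sum_{h=1}^H\mathbb E_{\mu_h}\big(\mathcal T^\pi\underline V^\pi-\overline V^\pi\big)_+,\\
S^-(\pi)&=\mathbb E_{d_1}\overline V^\pi-C\sum_{h=1}^H\mathbb E_{\mu_h}\big(\underline V^\pi-\mathcal T^\pi\overline V^\pi\big)_+.
\end{aligned}
$$

**Estimating the Scores.** A *probe* at a state $x$ does the following for every action $a$. It calls $\mathsf{Fit}$ at $(x,a)$, draws a reward and a next state $x'$, and calls $\mathsf{Fit}$ at $(x',a')$ for every $a'$. One probe gives unbiased estimates of $\underline V^\pi(x)$, $\overline V^\pi(x)$ and the two differences inside the positive parts. It does so for all $\pi$ at once, and each estimate lies in an interval of length 3.

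To estimate the first term of each score, probe $n_{\mathsf{est}}$ states from $d_1$ once each. To estimate the term for layer $h$, draw $n_{\mathsf{est}}$ states from $\mu_h$. At each of them, average $n_{\mathsf{est}}$ probes and take the positive part. Then average over the states. Call the resulting estimates $\hat S^\pm$.

> **Algorithm $\mathsf{SHORE}$** (Successive Halving with Optimistic REgression).
>
> 1. Set $\Pi^{(0)}=\Pi$ and $I=\lceil\log_2|\Pi|\rceil$.
> 2. For $i=0,\dots,I-1$:
>    - Compute $\hat S^+$ from fresh samples, with $\rho$ uniform on $\Pi^{(i)}$.
>    - Let $\Pi^{(i+1)}$ contain the $\lceil|\Pi^{(i)}|/2\rceil$ members of $\Pi^{(i)}$ with the largest $\hat S^+$.
>    - Draw $\lceil\log_2(3/\delta)\rceil$ *candidates* independently and uniformly from $\Pi^{(i+1)}$.
> 3. Estimate the values of all candidates to within $\varepsilon/8$ by rollouts, with total failure probability $\delta/3$. Return the candidate with the largest estimate.

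### 3.3 Analysis

The analysis rests on three statements, which are proved in Section 6. The first is the structural one.

Call a pair $u$ *wide* if $\Gamma_{h'}(u)>B$ for some later layer $h'$. Let $\beta^\pi(u)$ be the probability that a trajectory starting at $u$ and following $\pi$ contains a wide pair, counting $u$ itself.

**Proposition 3.3 (Values as Functions of the Policy).** In every MDP and for every pair $u$, there is a function $q_u\in\mathcal F$ such that
$$
0\le Q^\pi(u)-q_u(\pi)\le\beta^\pi(u)+\eta\qquad\text{for all }\pi\in\Pi.
$$

**Lemma 3.4 (Complexity).** On any sample of $n$ policies, $\mathcal F$ has empirical Rademacher complexity at most $\phi(n)$.

**Lemma 3.5 (Scores).** For every distribution $\rho$ on $\Pi$:

1. Every covered $\pi\in\Pi$ satisfies $S^-(\pi)-\varepsilon/4\le V^\pi\le S^+(\pi)+\varepsilon/4$.
2. Both $\mathbb E_{\pi\sim\rho}(S^+(\pi)-V^\pi)_+$ and $\mathbb E_{\pi\sim\rho}(V^\pi-S^-(\pi))_+$ are at most $\varepsilon/16$.

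*Proof of Theorem 3.1.* Over at most $I+1$ rounds, the score estimates involve at most $2(I+1)|\Pi|(Hn_{\mathsf{est}}+H+1)$ averages. These are the averages over $d_1$, the averages of probes at each reset state, and the averages of the exact positive parts over reset states.

By Hoeffding's inequality, all of them are within $\xi$ of their means with probability at least $1-\delta/3$. The positive part is 1-Lipschitz, so on this event
$$
|\hat S^\pm(\pi)-S^\pm(\pi)|\le\xi+2CH\xi\le\varepsilon/8
\tag{1}
$$
for every round and every policy.

*Part (a).* If $\pi^\circ$ is never discarded, then $\Pi^{(I)}=\{\pi^\circ\}$, so $\pi^\circ$ is a candidate.

Suppose instead that it is discarded in round $i$. By (1) and Lemma 3.5(1), every survivor $\pi\in\Pi^{(i+1)}$ satisfies
$$
S^+(\pi)\ge S^+(\pi^\circ)-\varepsilon/4\ge V^{\pi^\circ}-\varepsilon/2.
$$
The survivors make up at least half of $\Pi^{(i)}$. By Lemma 3.5(2), the average of $(S^+(\pi)-V^\pi)_+$ over them is at most $\varepsilon/8$. Markov's inequality then shows that at least half of them have $V^\pi\ge V^{\pi^\circ}-3\varepsilon/4$.

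One such policy is drawn as a candidate, except with probability $\delta/3$. The final selection loses at most $\varepsilon/4$, except with probability $\delta/3$.

*Part (b).* In each round, let $\rho$ be uniform on the policies not yet evaluated. Report $\hat S^+(\pi)$ for every such policy with $\hat S^+(\pi)-\hat S^-(\pi)\le\varepsilon/2$. By (1) and Lemma 3.5(1), each reported value is within $7\varepsilon/8$ of $V^\pi$.

Lemma 3.5(2) gives $\mathbb E_\rho(S^+-S^-)_+\le\varepsilon/8$. Hence at least half of the remaining policies have $S^+-S^-\le\varepsilon/4$, and these are reported by (1). No policy remains after $I+1$ rounds.

*Sample count.* Each round makes $O(HA^2n_{\mathsf{est}}^2)$ calls to $\mathsf{Fit}$, and each call uses $n_{\mathsf{fit}}n_{\mathsf{mc}}$ rollouts. The numbers $g$, $1/\tau$, $1/\xi$ and $n_{\mathsf{mc}}$ are polynomial in $CAH/\varepsilon$. Thus $n_{\mathsf{fit}}=(CAH/\varepsilon)^{O(\log H)}\,d\log d$, and the stated bound follows. ∎

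## 4 The Quasi-Polynomial Rate Is Necessary

The logarithmic exponent in Theorem 3.1 comes from the depth of the class $\mathcal F$. The next result shows that no algorithm avoids it.

**Theorem 4.1.** There is an absolute constant $H_0$ for which the following holds. Let $H\ge H_0$, $C\ge4$ and $\varepsilon\le1/10$, with $C/\varepsilon\le2^{H^{1/4}}$. There are a family of two-action MDPs with $\log|\mathcal X|\le\mathrm{poly}(CH/\varepsilon)$ and a single reset distribution $\mu$ such that every MDP in the family satisfies
$$
C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{open}})\le C,\qquad C_{\mathsf{cond}}(\Pi_{\mathsf{open}})\le C.
$$
Suppose a learner competes with $\Pi_{\mathsf{open}}$ to accuracy $\varepsilon$, with probability at least $3/4$, on every MDP in the family. Then in the worst case it observes at least
$$
(CH/\varepsilon)^{\frac1{25}\log_2H}
$$
transitions. The learner may know $\mu$, use a generative model, randomize, and return any history-dependent policy.

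For these instances, $\log_2|\Pi_{\mathsf{open}}|=H$ and $d^*\le\log_2(2H)$. Theorems 3.1 and 4.1 therefore match up to the constant in the exponent.

A simpler version of the construction shows that conditional coverability cannot be dropped.

**Proposition 4.2.** There are two-action MDPs with $C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{open}})\le2$ on which every such learner needs $2^{\Omega(H)}$ transitions to reach accuracy $1/10$.

**Key Ideas for Theorem 4.1.** Each initial context has a large secret table of random bits. A policy names one position in the table, and it is rewarded if the bit there equals the context's target bit. One unknown position is correct in every context.

Storing the named position in the state would ruin coverage. The MDP therefore performs the lookup by private information retrieval. To read entry $s$ of a table $\theta$, it adds $\langle\theta,v\rangle$ and $\langle\theta,v+e_s\rangle$ for a random vector $v$. Each of the two query vectors is uniform, whatever $s$ is.

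Nesting this procedure $L$ times addresses $m^L$ entries in about $2^L$ steps, where $m$ is the length of $v$. Between any two layers, an open-loop policy affects the distribution of only one of the $L$ query vectors. Coverage thus stays polynomial in $m$.

## 5 Open Problem: A Polynomial Bound under All-Policy Concentrability

**Question 5.1.** Under $C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{all}})\le C$, can the factor $(CAH/\varepsilon)^{O(\log H)}$ be replaced by a polynomial?

Theorem 4.1 does not rule this out. In its instances, a policy that looks at each query vector before choosing its actions can bias all $L$ vectors at once, so all-policy coverability is large. The proof of Theorem 3.1 uses $\mathcal F$ only through Proposition 3.3 and Lemma 3.4. A positive answer would therefore follow from an approximating class of polynomial complexity.

## 6 Deferred Proofs

### 6.1 Proof of Proposition 3.3

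**Removing Wide Pairs.** Let $P_\circ^\pi(u,z)$ be the probability of going from $u$ to $z$ under $\pi$ with no wide pair before $z$, counting $u$. These kernels have row sums at most 1 on each layer, and they satisfy the Chapman–Kolmogorov identity.

Let $E(u,z)=\bar P(u,z)\,\mathbf 1\{u\text{ is not wide}\}$. For all $u$, all $\pi$ and all later layers $h'$,
$$
P_\circ^\pi(u,z)\le E(u,z),\qquad\sum_{z\in\mathcal U_{h'}}E(u,z)\le B.
\tag{2}
$$

**Splitting at the Midpoint.** For $u\in\mathcal U_h$ and $z\in\mathcal U_{h'}$, we define $K^\pi(u,z)$ by recursion on $h'-h$. If $h'=h+1$, set $K^\pi(u,z)=P_\circ^\pi(u,z)$. Otherwise let $t=\lfloor(h+h')/2\rfloor$ and set
$$
G(u,z)=\sum_{y\in\mathcal U_t}E(u,y)E(y,z),
$$
$$
K^\pi(u,z)=\mathbf 1\{G(u,z)\le gE(u,z)\}\sum_{y\in\mathcal U_t}K^\pi(u,y)K^\pi(y,z).
$$
We prove three claims by induction on $h'-h$.

- (i) $0\le K^\pi(u,z)\le P_\circ^\pi(u,z)$.
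- (ii) $K^\pi(u,z)=E(u,z)f_{u,z}(\pi)$ for some $f_{u,z}\in\mathcal F_{\lceil\log_2(h'-h)\rceil}$.
- (iii) $\sum_{z\in\mathcal U_{h'}}\big(P_\circ^\pi(u,z)-K^\pi(u,z)\big)\le(h'-h-1)B^2/g$.

When $h'=h+1$, claims (i) and (iii) are immediate. Claim (ii) holds with $f_{u,(x,a)}(\pi)=\mathbf 1\{\pi(x)=a\}$.

Now let $h'-h\ge2$. Claim (i) follows from the induction hypothesis and the Chapman–Kolmogorov identity.

For (ii), take $f_{u,z}=0$ if $E(u,z)=0$ or the indicator vanishes. Otherwise take
$$
f_{u,z}=\sum_{y\in\mathcal U_t}\frac{E(u,y)E(y,z)}{E(u,z)}\,f_{u,y}\,f_{y,z}.
$$
The coefficients sum to $G(u,z)/E(u,z)\le g$. By (i) and (2), the function takes values in $[0,1]$. Both halves of the interval have length at most $\lceil(h'-h)/2\rceil$, so $f_{u,y}$ and $f_{y,z}$ lie in the preceding class. This proves (ii).

For (iii), let subscripts 1 and 2 denote the kernels on the two halves. Then
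$$
P_{\circ,1}P_{\circ,2}-K_1K_2=(P_{\circ,1}-K_1)P_{\circ,2}+K_1(P_{\circ,2}-K_2).
$$
The rows of $P_{\circ,2}$ and $K_1$ sum to at most 1. Hence each row of this difference sums to at most $(h'-h-2)B^2/g$. By (2), the indicator removes further mass at most
$$
\sum_{z:\,G(u,z)>gE(u,z)}E(u,z)\le\frac1g\sum_zG(u,z)\le\frac{B^2}{g}.
$$
Adding the two bounds proves (iii).

**Adding the Rewards.** For $u\in\mathcal U_h$, define
$$
q_u(\pi)=r(u)+\sum_{h'>h}\ \sum_{z\in\mathcal U_{h'}}K^\pi(u,z)\,r(z).
$$
By (i), $0\le q_u(\pi)\le Q^\pi(u)\le1$. By (ii) and (2), $q_u$ is a nonnegative combination of members of $\mathcal F_{J-1}$ with total weight at most $1+HB\le g$. Since $1\in\mathcal F_{J-1}$, it follows that $q_u\in\mathcal F_J$.

Replacing $P^\pi$ by $P_\circ^\pi$ in the formula for $Q^\pi(u)$ loses only the reward collected after a wide pair, which is at most $\beta^\pi(u)$. By (iii), replacing $P_\circ^\pi$ by $K^\pi$ loses at most a further $H^2B^2/g=\eta$. ∎

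### 6.2 Proof of Lemma 3.4

Write $\mathfrak R$ for empirical Rademacher complexity on the given sample. We use the facts collected in Appendix A.

By Sauer's lemma, $\mathcal F_0$ has at most $(n+1)^d+2\le(n+2)^{d+1}$ restrictions to the sample. Massart's lemma gives
$$
\mathfrak R(\mathcal F_0)\le\sqrt{2(d+1)\ln(n+2)/n}.
$$

Next, write $ff'=\frac14(f+f')^2-\frac14(f-f')^2$. The map $t\mapsto t^2/4$ is 1-Lipschitz on $[0,2]$, and $t\mapsto-t^2/4$ is $\frac12$-Lipschitz on $[-1,1]$. The classes $\mathcal F_j+\mathcal F_j$ and $\mathcal F_j-\mathcal F_j$ each have complexity $2\mathfrak R(\mathcal F_j)$. By contraction, the class of products $ff'$ has complexity at most $3\mathfrak R(\mathcal F_j)$.

That class contains 0. Taking nonnegative combinations of total weight at most $g$ therefore multiplies its complexity by at most $g$. Thus $\mathfrak R(\mathcal F_{j+1})\le3g\,\mathfrak R(\mathcal F_j)$, and the lemma follows by induction. ∎

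### 6.3 Proof of Lemma 3.5

**Guarantees for $\mathsf{Fit}$.** Fix a pair $u$, and let $(\pi,Y)$ be distributed as one training example. The choice of $n_{\mathsf{mc}}$ gives $\mathbb E|Y-Q^\pi(u)|\le\eta$. Let
$$
\Delta=\sup_{f\in\mathcal F}\Big(\mathbb E|f(\pi)-Y|-\frac1{n_{\mathsf{fit}}}\sum_i|f(\pi_i)-Y_i|\Big).
$$
Symmetrization, contraction and Lemma 3.4 give $\mathbb E\Delta\le2\phi(n_{\mathsf{fit}})$. Comparing the supremum with the term for $f=0$ gives $\mathbb E(-\Delta)_+\le n_{\mathsf{fit}}^{-1/2}$. Hence $\mathbb E\Delta_+\le\tau$.

If $\mathsf{Fit}$ does not abstain, its output satisfies $\mathbb E_{\pi\sim\rho}|f(\pi)-Q^\pi(u)|\le\tau+\Delta_++\eta$. If it abstains, then $\underline f(\pi)\le Q^\pi(u)\le\overline f(\pi)$ for all $\pi$. So at every pair, including pairs that no policy reaches,
$$
\mathbb E\,\mathbb E_{\pi\sim\rho}\big(\underline f(\pi)-Q^\pi(u)\big)_+\le3\tau,\qquad
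\mathbb E\,\mathbb E_{\pi\sim\rho}\big(Q^\pi(u)-\overline f(\pi)\big)_+\le3\tau.
\tag{3}
$$

Abstention requires the function $q_u$ from Proposition 3.3 to have training error above $\tau$. By Markov's inequality,
$$
\Pr[\mathsf{Fit}(u,\rho)\text{ abstains}]\le\frac{\mathbb E_{\pi'\sim\rho}\,\beta^{\pi'}(u)+2\eta}{\tau}.
\tag{4}
$$

**Part 1.** Fix a covered policy $\pi$. For any $\pi'\in\Pi$, the policy that follows $\pi$ through layer $h$ and $\pi'$ afterwards belongs to $\Pi^\times$. Apply Definition 2.1, Markov's inequality, and a union bound over at most $H^2$ choices of two layers. This gives
$$
\mathbb E^\pi[\beta^{\pi'}(u_h)]\le H^2C/B=\eta.
$$
The difference $\overline V^\pi(x)-\underline V^\pi(x)$ is exactly the abstention probability at $(x,\pi(x))$. So (4) implies
$$
\sum_h\mathbb E^\pi\big[(\overline V^\pi-\underline V^\pi)(x_h)\big]\le\frac{3H\eta}{\tau}=\frac\varepsilon4.
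\tag{5}
$$

For any bounded $W$ that vanishes after layer $H$, telescoping gives
$$
V^\pi=\mathbb E_{d_1}W+\sum_h\mathbb E^\pi\big[(\mathcal T^\pi W-W)(x_h)\big].
$$
Apply this with $W=\underline V^\pi$ and with $W=\overline V^\pi$, using respectively
$$
\begin{aligned}
\mathcal T^\pi\underline V^\pi-\underline V^\pi&\le(\mathcal T^\pi\underline V^\pi-\overline V^\pi)_++(\overline V^\pi-\underline V^\pi),\\
\overline V^\pi-\mathcal T^\pi\overline V^\pi&\le(\underline V^\pi-\mathcal T^\pi\overline V^\pi)_++(\overline V^\pi-\underline V^\pi).
\end{aligned}
$$
Since $\pi$ is covered, the expectation of each positive part under $d_h^\pi$ is at most $C$ times its expectation under $\mu_h$. Together with (5), this proves Part 1.

**Part 2.** Apply Jensen's inequality to (3) and sum over actions. For every state $x$,
$$
\mathbb E_{\pi\sim\rho}\big(\underline V^\pi(x)-V^\pi(x)\big)_+\le3A\tau,\qquad
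\mathbb E_{\pi\sim\rho}\big(V^\pi(x)-\overline V^\pi(x)\big)_+\le3A\tau.
$$
Because $\mathcal T^\pi V^\pi=V^\pi$,
$$
(\mathcal T^\pi\underline V^\pi-\overline V^\pi)_+(x)\le\sum_a\mathbb E_{x'\sim P(\cdot\mid x,a)}(\underline V^\pi-V^\pi)_+(x')+(V^\pi-\overline V^\pi)_+(x).
$$
The average of the right side over $\pi\sim\rho$ is at most $6A^2\tau$. Therefore
$$
\mathbb E_{\pi\sim\rho}\big(S^+(\pi)-V^\pi\big)_+\le3A\tau+6CHA^2\tau\le9CHA^2\tau=\varepsilon/16.
$$
The bound for $S^-$ follows in the same way from
$$
(\underline V^\pi-\mathcal T^\pi\overline V^\pi)_+(x)\le(\underline V^\pi-V^\pi)_+(x)+\sum_a\mathbb E_{x'\sim P(\cdot\mid x,a)}(V^\pi-\overline V^\pi)_+(x').
$$
∎

### 6.4 Proof of Theorem 4.1

**Parameters.** Set $p=10\varepsilon$, $D=\lfloor\sqrt H\rfloor$ and $L=\lfloor\frac14\log_2H\rfloor$. Let $m=2^k$ be the largest power of two with $m^2\le CD/(4p)$, and let $N=m^L$. For sufficiently large $H_0$, the assumptions of the theorem give
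$$
m\ge(CH/\varepsilon)^{1/5},\qquad k+3\le H^{1/4}.
\tag{6}
$$
The horizon therefore contains $D$ disjoint *slots*, each of $(k+3)2^L$ consecutive layers.

**Lower Bound Construction.** An episode begins by drawing a context $c$, which then remains part of the state. With probability $1-p$ it is a null context, which earns no reward. Otherwise it is uniform over $ND$ *live* contexts, with $N$ of them assigned to each slot.

Call the elements of $[m]^L$ *words*. Each live context has a secret table $\theta_c:[m]^L\to\mathbb F_2$ and a secret bit $b_c\in\mathbb F_2$. These are parameters of the MDP and do not appear in the state. They define a multilinear form on $(\mathbb F_2^m)^L$:
$$
F_c(v_1,\dots,v_L)=\sum_{(s_1,\dots,s_L)\in[m]^L}\theta_c(s_1,\dots,s_L)\prod_{j=1}^Lv_j(s_j).
$$

Besides the context, the state holds a bit $\mathsf{acc}$, vectors $v_1,\dots,v_L\in\mathbb F_2^m$, and a buffer of actions. Initially the bit and vectors are zero and the buffer is empty. During its slot, a live context executes $\mathsf{Run}(1)$ below, one step per layer. The layer number serves as the program counter. Actions are ignored except where they are read.

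> **$\mathsf{Run}(j)$.** If $j=L+1$, add $F_c(v_1,\dots,v_L)$ to $\mathsf{acc}$ in one step and return. Otherwise:
>
> 1. Draw $v_j$ uniformly from $\mathbb F_2^m$ (one step).
> 2. Execute $\mathsf{Run}(j+1)$.
> 3. Read $k$ actions as an index $s\in[m]$ ($k$ steps). The last of these steps adds $e_s$ to $v_j$ and empties the buffer.
> 4. Execute $\mathsf{Run}(j+1)$.
> 5. Set $v_j=0$ (one step).

One final step pays reward $\mathbf 1\{\mathsf{acc}=b_c\}$ and sets $\mathsf{acc}=0$. There are no other rewards. The call $\mathsf{Run}(1)$ takes $(k+3)2^L-(k+2)$ steps, so the whole program fits in its slot.

The family consists of all such MDPs for which some word $w^\star$ satisfies $\theta_c(w^\star)=b_c$ in every live context.

**Value Calculation.** For a word $w=(s_1,\dots,s_L)$, let $\pi_w$ be an open-loop policy that supplies $s_j$ whenever level $j$ reads an index, in every slot. By multilinearity and backward induction on $j$, the call $\mathsf{Run}(j)$ under $\pi_w$ adds
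$$
F_c(v_1,\dots,v_{j-1},e_{s_j},\dots,e_{s_L})
$$
to $\mathsf{acc}$. The program thus reaches its reward step with $\mathsf{acc}=\theta_c(w)$. Hence $V^{\pi_{w^\star}}=p$.

**Conditional Coverability.** Call a level *open* if its step 1 has been executed and its step 5 has not. At any layer, the open levels are $1,\dots,i$ for some $i$, and all other vectors are zero.

Fix a pair $u$ at layer $h$, and a later layer $h'$ at which its context is running. Of the levels open at $h'$, let $1,\dots,j_0$ be those whose vectors were drawn before layer $h$. Under any open-loop policy, the vectors at layer $h'$ behave as follows.

- For $j<j_0$, the vector $v_j$ is unchanged. Every step between the two layers belongs to a single call at level $j_0$.
- The vector $v_{j_0}$, if $j_0\ge1$, has been shifted at most once. It takes at most $m$ values as the policy varies.
- The vectors $v_{j_0+1},\dots,v_i$ are independent and uniform. Each was freshly drawn and then shifted by an amount fixed by the policy.

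There are at most 2 values of $\mathsf{acc}$, $m/2$ values of the buffer, and 2 actions. So all the distributions $P^\pi(u,\cdot)$ on layer $h'$ are supported on one set of at most $2m^2\,2^{m(i-j_0)}$ pairs. Each pair has probability at most $2^{-m(i-j_0)}$. Therefore $\Gamma_{h'}(u)\le2m^2$.

If the context is not running at layer $h'$, its state is determined, and $\Gamma_{h'}(u)\le2$. The same bounds apply to the dummy pair $u_0$, context by context.

Under any policy, the context is running at a given layer with probability at most $p/D$. Thus
$$
C_{\mathsf{cond}}(\Pi_{\mathsf{open}})\le2+2m^2p/D\le2+C/2\le C.
$$

**Reset Distribution.** To sample $\mu_h$, first choose a context. With probability $1/2$, use the initial context distribution. Otherwise choose uniformly among the contexts running at layer $h$, falling back to the initial distribution if there are none. If the chosen context is running, draw $\mathsf{acc}$, the buffer contents and the open vectors uniformly. If not, use its unique state.

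On states whose context is not running, $d_h^\pi/\mu_h\le2$. On a running state with $i$ open levels,
$$
d_h^\pi(x)\le\frac p{ND}\,2^{-mi},\qquad\mu_h(x)\ge\frac1{2Nm}\,2^{-mi}.
$$
The ratio is at most $2pm/D\le C$. The distribution $\mu$ does not depend on the secrets, so sampling from it reveals nothing about them.

**Lower Bound Argument.** Let $\mathbb P_0$ make all the secrets independent and uniform. Let $\mathbb P_w$ be the same law conditioned on $\theta_c(w)=b_c$ for every live context.

Run a learner that observes at most $n$ transitions. Then run its output policy for one test episode from a uniform live context. Let $\mathcal E$ be the event that the test episode earns reward 1. The learner's guarantee implies that, for every word $w$,
$$
\mathbb P_w(\mathcal E)\ge\tfrac34\,(1-\varepsilon/p)=0.675.
\tag{7}
$$

Under $\mathbb P_0$, the test context was queried during training with probability at most $n/N$. If it was not, then $b_c$ is uniform and independent of everything before the reward step. Hence
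$$
\mathbb P_0(\mathcal E)\le\tfrac12+n/N.
\tag{8}
$$

Each observed transition depends on the secrets only through one linear functional of one pair $(\theta_c,b_c)$. That functional is a value of $F_c$, the bit $b_c$, or zero. Write $\lambda_w(\theta,b)=\theta(w)+b$. Call $w$ *exposed* if, for some context, $\lambda_w$ lies in the span of the functionals observed during training and testing. The $N$ functionals $\lambda_w$ are linearly independent, so at most $n+H$ words are exposed.

Fix all randomness other than the secrets. The secrets that produce a given transcript form a product of affine subspaces, one for each context. If $w$ is not exposed, the equation $\lambda_w=0$ cuts each of these subspaces exactly in half. The transcript then has the same probability under $\mathbb P_w$ and $\mathbb P_0$. It follows that
$$
\mathbb P_w(\mathcal E)\le\mathbb P_0(\mathcal E)+\mathbb P_0(w\text{ is exposed}).
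$$
Averaging over $w$ and using (7) and (8) gives $0.675\le\frac12+(2n+H)/N$. Therefore
$$
n\ge N/12-H/2.
\tag{9}
$$
By (6), $N\ge(CH/\varepsilon)^{L/5}$, which gives the claimed bound when $H_0$ is large. Finally, a state can be written with $O(mL+\log(NDH))$ bits. ∎

### 6.5 Proof of Proposition 4.2

Use the construction above with $p=D=L=1$, $k=\lfloor(H-5)/2\rfloor$ and $N=m=2^k$. Identify $[m]$ with $\mathbb F_2^k$. Remove the buffer and step 5, and replace step 3 by the following.

1. For $i=1,\dots,k$, read one action. If it is 1, translate the index set of $v_1$ by the $i$-th unit vector.
2. Flip the entry $v_1(0)$.
3. Perform the $k$ translation steps again, reading new actions.

The program takes $2k+5\le H$ steps. Supplying the same string $s$ both times changes $v_1$ to $v_1+e_s$, so the planted word has value 1.

Under any open-loop policy, each of the new steps applies a fixed bijection to $v_1$. The vector is therefore uniform at every layer after it is drawn. Take $\mu_1=d_1$, and for $h\ge2$ take $\mu_h$ uniform on the triples $(c,\mathsf{acc},v_1)$. Then $C_{\mathsf{conc}}(\mu;\Pi_{\mathsf{open}})\le2$.

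The argument leading to (9) applies unchanged and gives $n\ge2^k/12-H/2$. ∎

## 7 Bibliographical Remarks

**Hybrid Resets.** The protocol is due to Krishnamurthy, Li and Sekhari [KLS25], and their Block MDP algorithm is the closest predecessor of ours. The idea of learning about a state by rolling out a few test policies from it is theirs. They use these rollouts to match observations with latent states, whereas we use them as regression data. Mhammedi, Foster and Rakhlin [MFR24] use a local simulator to measure Bellman residuals under coverability, given a realizable value class.

**Other Protocols.** Li [Li26] shows that $\mu$-resets alone require $\exp(\Omega(H))$ samples under all-policy concentrability, even for a realizable class. Under pushforward concentrability, he obtains the rate $\exp(\Theta(\sqrt H))$. A different quasi-polynomial rate arises for online RL with bounded spanning capacity [LLS+26]. That condition restricts the policy class and excludes $\Pi_{\mathsf{open}}$ on large state spaces.

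**Coverage Conditions.** All-policy concentrability is standard in approximate dynamic programming [Mun03, CJ19]. Coverability was introduced in [XFBJK23].

**Techniques.** The midpoint recursion follows Savitch [Sav70]. The layer-by-layer complexity bound follows the treatment of neural networks in [BM02]. Regressing values on policies has been studied empirically [HSPB20], and discarding half of the candidates in each round is familiar from median elimination [EMM06]. The lookup procedure in the lower bound adapts the subcube scheme for private information retrieval [CGKS98], with the inner query vectors redrawn in every call.

## Appendix A Technical Tools

For a class $\mathcal G$ and points $t_1,\dots,t_n$, let
$$
\mathfrak R(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_i\sigma_if(t_i),
$$
where the $\sigma_i$ are independent uniform signs. We use the following facts from [SB14, Chapters 6 and 26 and Appendix B].

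- **Hoeffding.** The mean of $n$ independent variables, each in an interval of length $\ell$, deviates from its expectation by more than $\xi$ with probability at most $2e^{-2n\xi^2/\ell^2}$.
- **Sauer.** A binary class of VC dimension at most $d$ has at most $(n+1)^d$ restrictions to $n$ points.
- **Massart.** A $[0,1]$-valued class with $k$ restrictions to the sample has $\mathfrak R\le\sqrt{2\ln k/n}$.
- **Contraction.** Applying a $\lambda$-Lipschitz map to each coordinate, possibly a different map for each, multiplies $\mathfrak R$ by at most $\lambda$.
- **Symmetrization.** For i.i.d. points, $\mathbb E\sup_{f\in\mathcal G}\big(\mathbb Ef-\frac1n\sum_if(t_i)\big)\le2\,\mathbb E\,\mathfrak R(\mathcal G)$.

## Bibliography

[BKNS03] J. A. Bagnell, S. Kakade, A. Y. Ng, J. Schneider. Policy search by dynamic programming. NIPS, 2003.

[BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.

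[CGKS98] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. Journal of the ACM, 1998.

[CJ19] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

[EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[HSPB20] J. Harb, T. Schaul, D. Precup, P.-L. Bacon. Policy evaluation networks. arXiv:2002.11833, 2020.

[JLRSS23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[KL02] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[KLS25] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.

[Li25] Gene Li. Agnostic Reinforcement Learning: Foundations and Algorithms. Ph.D. thesis, TTIC. arXiv:2506.01884, 2025.

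[Li26] Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

[LLS+26] Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[MFR24] Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.

[Mun03] R. Munos. Error bounds for approximate policy iteration. ICML, 2003.

[Sav70] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences, 1970.

[SB14] S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.

[XFBJK23] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
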